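# A Short Convergence Proof for a Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chang, Hsu, and Lin proved that every limit point of their decomposition method is stationary when the objective is continuously differentiable on the bounded feasible set of a support vector machine (SVM). We give a short, self-contained proof of this theorem under the same assumptions. It rests on one identity, which splits a feasible direction into directions involving two variables, and one inequality, obtained by expanding the definition of a nearest point. Neither convexity of the objective nor Lipschitz continuity of its gradient is needed. The proof also yields their extensions to bound-constrained problems and to working sets that capture a fixed fraction of the best linearized decrease.

**Index Terms**—Convergence, decomposition methods, projected gradients, support vector machines.

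## I. INTRODUCTION

Training a support vector machine on $n$ examples with labels $a_i\in\{-1,1\}$ leads to the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n \mid a^Tx=0,\ 0\le x_i\le C,\ i=1,\dots,n\},\tag{1}$$

where $0<C<\infty$ and $f$ is a convex quadratic. The Hessian is often too large to store. Decomposition methods, such as those of Osuna *et al.* [1] and Joachims [2], therefore change only a few variables, the *working set*, in each iteration.

Chang, Hsu, and Lin [3] analyzed a method of this kind for an arbitrary $f$ that is continuously differentiable on $\Omega$. Their main result [3, Theorem III.4] is that all its limit points are stationary. The proof has two halves. The first uses Karush–Kuhn–Tucker (KKT) multipliers to show that the working set captures a fraction $1/n^2$ of the best linearized decrease. The second adapts the projected gradient analysis of Calamai and Moré [4]. It uses three properties of projections to compare accepted and rejected steps along a subsequence.

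The first half has since been improved. Hush and Scovel [5] developed it into the notion of rate certifying pairs. List and Simon [6] obtained a fraction of order $1/n$ from basic solutions of a linear program, and $1/(n-1)$ is optimal for pairs [7]. Tseng and Yun [8] used Rockafellar's conformal realization for a similar purpose. These and related convergence results have a different scope from [3]. The papers [5]–[7] treat convex quadratics, [8] and [9] treat other algorithms, Beck [10] assumes a Lipschitz gradient, and Beck, Pauwels, and Sabach [11] assume convexity.

For the second half, the closest works we know treat a merely continuous gradient on a fixed, possibly nonconvex, feasible set, without working sets. Kanzow and Mehlitz [12] again compare accepted and rejected steps along subsequences. Olikier and Waldspurger [13, Section 5] derive an angle condition near a nonstationary point and bound the step size from below there. They then show separately that consecutive iterates approach each other along convergent subsequences.

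We shorten both halves. In the first, an explicit identity gives the fraction $1/n$ without multipliers, basic solutions, or a recursive decomposition. The identity is the familiar product solution of a transportation problem, and it is a particular conformal decomposition.

In the second half we pass, as in [13], from an angle condition to a lower bound on the step size. Here, however, the bound on the step length, the angle condition, and the decrease of $f$ are a single inequality evaluated at three values of a parameter. Its ingredients are classical. Comparison with points on a feasible segment is standard in convex analyses such as [11]. The angle condition reflects the fact that a projected gradient point minimizes the linearization over the feasible points of a ball [14, Chapter 12]. Our contribution is to combine these ideas into a direct proof of the full theorem of [3]. No result from the references is used in the proof.

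Section II states the algorithm and proves the estimate for the working set. Section III proves convergence. Sections IV and V treat bound constraints and other working sets, and Section VI concludes.

## II. THE ALGORITHM AND ITS WORKING SET

From now on, $f:\mathbb R^n\to\mathbb R$ is any function that is continuously differentiable on $\Omega$. Norms are Euclidean, and $g_k=\nabla f(x_k)$. The algorithm of [3] is the following.

**Step 1)** Fix an integer $q$ with $2\le q\le n$, constants $\mu_1,\mu_2\in(0,1)$ and $\gamma_1,\gamma_2>0$, and a point $x_1\in\Omega$. Put $k=1$.

**Step 2)** Let $d_k$ attain the maximum

$$\sigma_k=\max\{-g_k^Td \mid x_k+d\in\Omega,\ d\text{ has at most }q\text{ nonzero components}\}.\tag{2}$$

The working set is $B_k=\{i\mid (d_k)_i\ne0\}$.

**Step 3)** Stop if $d_k=0$. Otherwise put

$$\Omega_k=\{x\in\Omega\mid x_i=(x_k)_i\text{ for }i\notin B_k\},$$

and let $\tilde g_k$ be $g_k$ with its components outside $B_k$ set to zero. For $\alpha>0$, let $x_k(\alpha)$ be the point of $\Omega_k$ nearest to $x_k-\alpha\tilde g_k$, and write

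$$p_k(\alpha)=g_k^T\big(x_k-x_k(\alpha)\big).$$

Choose $\alpha_k>0$ such that

$$f(x_k(\alpha_k))\le f(x_k)-\mu_1p_k(\alpha_k),\tag{3}$$

and such that either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ with

$$f(x_k(\bar\alpha_k))> f(x_k)-\mu_2p_k(\bar\alpha_k).\tag{4}$$

**Step 4)** Take any $x_{k+1}\in\Omega_k$ with $f(x_{k+1})\le f(x_k(\alpha_k))$. Increase $k$ by one and return to Step 2.

Since $d=0$ is feasible in (2), we have $\sigma_k\ge0$.

**Definition II.1:** We call $x^*\in\Omega$ *stationary* if $\nabla f(x^*)^T(x^*-z)\le0$ for every $z\in\Omega$.

The number $\sigma_k$ bounds the violation of this condition at $x_k$.

**Lemma II.2:** For every $z\in\Omega$, we have $g_k^T(x_k-z)\le n\sigma_k$.

*Proof:* Let $v=z-x_k$, which we may assume is nonzero. Put $I=\{i\mid a_iv_i>0\}$ and $J=\{j\mid a_jv_j<0\}$. Since $a^Tv=0$,

$$S:=\sum_{i\in I}|v_i|=\sum_{j\in J}|v_j|>0.$$

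Let $e_i$ be the $i$th unit vector. Comparing components shows that

$$v=\sum_{i\in I,\,j\in J}\frac{|v_i|+|v_j|}{S}\,w^{ij},\qquad\text{where}\quad w^{ij}=\frac{|v_j|\,v_ie_i+|v_i|\,v_je_j}{|v_i|+|v_j|}.\tag{5}$$

Each $w^{ij}$ has two nonzero components and satisfies $a^Tw^{ij}=0$. Every component of $x_k+w^{ij}$ lies between the corresponding components of $x_k$ and $z$. Thus $w^{ij}$ is feasible in (2), and $-g_k^Tw^{ij}\le\sigma_k$. The coefficients in (5) are positive and sum to $|J|+|I|\le n$, so $-g_k^Tv\le n\sigma_k$. ∎

In particular, if the algorithm stops, then $\sigma_k=0$ and $x_k$ is stationary.

## III. PROOF OF CONVERGENCE

Since $\Omega$ is compact, we can fix $D,G>0$ such that $\|x-y\|\le D$ and $\|\nabla f(x)\|\le G$ for all $x,y\in\Omega$.

**Lemma III.1:** Let $\alpha>0$ and $r=\|x_k(\alpha)-x_k\|$. Then

$$p_k(\alpha)\ \ge\ t\sigma_k+\frac{r^2-t^2D^2}{2\alpha}\qquad\text{for all }t\in[0,1].\tag{6}$$

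*Proof:* Put $s=x_k(\alpha)-x_k$. The point $x_k+td_k$ lies in the convex set $\Omega_k$, so the definition of $x_k(\alpha)$ gives

$$\|s+\alpha\tilde g_k\|^2\le\|td_k+\alpha\tilde g_k\|^2.$$

Both $s$ and $d_k$ vanish outside $B_k$, and $\|d_k\|\le D$. Expanding the squares therefore gives $r^2-2\alpha p_k(\alpha)\le t^2D^2-2\alpha t\sigma_k$. ∎

**Theorem III.2:** If the algorithm does not stop, then $\sigma_k\to0$.

*Proof:* By (6) with $t=0$, we have $p_k(\alpha_k)\ge0$. Hence $f(x_k)$ is nonincreasing, by (3) and Step 4.

Fix $\varepsilon>0$. By uniform continuity there is a $\delta>0$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le(1-\mu_2)\varepsilon/D\qquad\text{for }x,y\in\Omega,\ \|x-y\|\le\delta.$$

Consider any $k$ with $\sigma_k\ge\varepsilon$. Let $0<\alpha\le\delta/(2G)$ and $r=\|x_k(\alpha)-x_k\|$.

Taking $t=0$ in (6) gives $r^2\le2\alpha p_k(\alpha)\le2\alpha Gr$, so $r\le\delta$.

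Taking $t=r/D\le 1$ gives $p_k(\alpha)\ge\varepsilon r/D$. The mean value theorem now yields

$$f(x_k(\alpha))-f(x_k)\le-p_k(\alpha)+(1-\mu_2)\varepsilon r/D\le-\mu_2p_k(\alpha).\tag{7}$$

Thus (4) can hold only if $\bar\alpha_k>\delta/(2G)$, and Step 3 forces

$$\alpha_k\ge\beta:=\min\{\gamma_1,\ \gamma_2\delta/(2G)\}.$$

Finally, taking $\alpha=\alpha_k$ and $t=\tau:=\min\{1,\ \beta\varepsilon/D^2\}$ in (6) gives

$$f(x_k)-f(x_{k+1})\ \ge\ \mu_1p_k(\alpha_k)\ \ge\ \mu_1\Big(\tau\varepsilon-\frac{\tau^2D^2}{2\beta}\Big)\ \ge\ \frac{\mu_1\tau\varepsilon}{2}.$$

The last quantity is positive and independent of $k$. Since $f$ is bounded below on $\Omega$, only finitely many $k$ have $\sigma_k\ge\varepsilon$. ∎

The main theorem of [3] follows at once.

**Theorem III.3:** Suppose that $f$ is continuously differentiable on the set $\Omega$ in (1), and that the algorithm generates an infinite sequence $\{x_k\}$. Then every limit point of this sequence is stationary.

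*Proof:* Let $x^*$ be a limit point, which lies in $\Omega$, and let $z\in\Omega$. Pass to the limit in Lemma II.2 along a subsequence converging to $x^*$. Theorem III.2 gives $\nabla f(x^*)^T(x^*-z)\le0$. ∎

If $f$ is convex, as it is for the SVM, these limit points are global minimizers.

*Remark (existence of step sizes):* The theorem covers every sequence that obeys Steps 1–4. The same estimates show that the backtracking rule of Bertsekas [15] implements Step 3 whenever $\mu_1\le\mu_2$ and $\gamma_2<1$. Try $\alpha=\gamma_1,\gamma_1\gamma_2,\gamma_1\gamma_2^2,\dots$, and accept the first value with $f(x_k(\alpha))\le f(x_k)-\mu_2p_k(\alpha)$.

If $\sigma_k>0$, the search ends by (7) with $\varepsilon=\sigma_k$. If $\sigma_k=0$, Lemma II.2 gives $p_k(\alpha)\le0$. Then (6) with $t=0$ gives $x_k(\alpha)=x_k$, and the first trial is accepted. In either case the accepted value satisfies (3), and the preceding trial, if there is one, satisfies (4).

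## IV. BOUND-CONSTRAINED FORMULATIONS

Some SVM formulations have no equality constraint. That constraint played a role only in Lemma II.2, and the partition argument of [3, Section IV] supplies a replacement.

**Corollary IV.1:** Theorem III.3 remains true when $\Omega=[0,C]^n$.

*Proof:* Partition the indices into $\lceil n/q\rceil$ sets of size at most $q$. For $z\in\Omega$, the restrictions of $z-x_k$ to these sets, extended by zeros, are feasible in (2) and sum to $z-x_k$. Hence

$$g_k^T(x_k-z)\le\lceil n/q\rceil\,\sigma_k.$$

Use this in place of Lemma II.2. ∎

## V. OTHER WORKING SET SELECTIONS

The proof of Theorem III.2 does not depend on how $B_k$ is chosen. This gives the extension in [3, Section V].

**Corollary V.1:** Let $f$ and $\Omega$ be as in Theorem III.3 or Corollary IV.1. Replace Step 2 by an arbitrary choice of $B_k$, and let $d_k$ attain

$$\hat\sigma_k=\max\{-g_k^Td\mid x_k+d\in\Omega_k\}.$$

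If the algorithm does not stop, then $\hat\sigma_k\to0$. If, in addition, there is a constant $M$ such that

$$g_k^T(x_k-z)\le M\hat\sigma_k\qquad\text{for all }k\text{ and all }z\in\Omega,\tag{8}$$

then every limit point of $\{x_k\}$ is stationary.

*Proof:* The only facts about $d_k$ used in Lemma III.1 and Theorem III.2 are $x_k+d_k\in\Omega_k$ and $\sigma_k=-g_k^Td_k$. Both results therefore hold with $\hat\sigma_k$ in place of $\sigma_k$. Now pass to the limit in (8). ∎

For problem (1), Lemma II.2 shows that (8) holds whenever $\hat\sigma_k$ is at least a fixed positive multiple of the value of (2). For example, it holds with $M=n$ if $B_k$ contains the support of a solution of (2) with $q=2$, however the remaining indices are selected.

## VI. CONCLUDING REMARKS

The convergence theorem of [3] follows, under its original assumptions, from the identity (5) and the inequality (6). The only tools from analysis are compactness, uniform continuity, and the mean value theorem.

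The proof needs no KKT conditions or linear programming theory. It uses neither the variational inequality for projections nor any of their monotonicity properties. It also avoids the comparison of accepted and rejected projected points made in [3], [4], [12], and the proof in [12], [13] that consecutive iterates approach each other. These steps become unnecessary because every iteration with $\sigma_k\ge\varepsilon$ lowers $f$ by a fixed positive amount.
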